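# Fixed Nonmonotone Weights Can Be Exponentially Faster for Center-Free Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $x(t+1)=x(t)-W\nabla f(x(t))$ for allocating one resource over an undirected network of $n$ nodes, when the second derivative of the $i$th cost is only known to lie in $[u_i/\kappa,u_i]$. Xiao and Boyd choose $W$ by a semidefinite program that optimizes the guaranteed decrease in one step. We ask how much faster the best fixed $W$ can be.

Suppose the nodes can be divided into two connected sets so that the edges between the sets also connect the network. We construct a nonsymmetric $W$ that converges for all these costs, at a linear rate independent of the $u_i$. On the square of any connected graph the rate is $1-\Omega(1/(\kappa^4d))$, where $d$ is the diameter. For fixed $\kappa$ and equal $u_i$, this gives bounded-degree networks on which $O(\log^2n)$ iterations reduce the error by a constant factor. On the same networks, all weights that decrease the cost monotonically need $\Omega(\sqrt n)$ iterations in the worst case, and all symmetric weights need $\Omega(n)$. Conversely, for $\kappa\ge2$ and equal $u_i$, no $W$ on any network has a worst-case asymptotic rate better than $1-O(\log n/(\kappa d))$.

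**Key words:** resource allocation, center-free algorithm, nonsymmetric weights, worst-case convergence rate, lower bounds.

## 1 Introduction

Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge3$ nodes and diameter $d$. Node $i$ holds an amount $x_i\in\mathbf R$ of a resource and pays $f_i(x_i)$. The nodes wish to solve

$$
\begin{array}{ll}\text{minimize}& f(x)=\sum_{i=1}^n f_i(x_i)\\ \text{subject to}& \mathbf 1^Tx=c.\end{array}\tag{1}
$$

Given $u_1,\dots,u_n>0$ and $\kappa\ge1$, let $\mathcal F$ be the class of costs whose components are twice continuously differentiable and satisfy

$$
u_i/\kappa\le f_i''\le u_i,\qquad i=1,\dots,n.\tag{2}
$$

Thus $\kappa$ measures the uncertainty at a single node, while the scales $u_i$ may differ arbitrarily between nodes. We write

$$
U=\mathbf{diag}(u_1,\dots,u_n),\qquad N=\sum_{i=1}^n1/u_i,\qquad \nu=u_{\max}N,
$$

where $u_{\max}=\max_iu_i$. We have $\nu\ge n$, with equality when the $u_i$ are equal. Problem (1) has a unique solution $x^\star$, with value $f^\star$. At $x^\star$ all marginal costs $f_i'$ take a common value $y^\star$.

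### 1.1 The center-free algorithm and its rate

The center-free algorithm of Ho, Servi and Suri [HSS80], in the form studied by Xiao and Boyd [XB06], starts at a feasible point and iterates

$$
x(t+1)=x(t)-W\nabla f(x(t)).\tag{3}
$$

We call $W$ *admissible* if $\mathbf 1^TW=0$, $W\mathbf 1=0$, and $W_{ij}=0$ whenever $i$ and $j$ are distinct and nonadjacent. Then every iterate is feasible and $x^\star$ is a fixed point.

Let $\lambda_{n-1}$ denote the second smallest eigenvalue, and put

$$
\eta(W)=1-\frac1\kappa\lambda_{n-1}\left(U^{1/2}(W+W^T-W^TUW)U^{1/2}\right).
$$

Theorem 1 of [XB06] says that if $W$ is admissible and $\eta(W)<1$, each iteration multiplies $f(x)-f^\star$ by at most $\eta(W)$. The minimum $\eta^\star$ of $\eta(W)$ is computed there by a semidefinite program (SDP).

The worst-case asymptotic rate of the algorithm is

$$
\rho(W)=\sup_{f\in\mathcal F}\ \sup_{\mathbf 1^Tx(0)=c}\ \limsup_{t\to\infty}\,\bigl(f(x(t))-f^\star\bigr)^{1/t}.
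$$

Its infimum $\rho^\star$ over admissible $W$ satisfies $\rho^\star\le\eta^\star$. Our question is: *how much is lost by optimizing $\eta$ instead of $\rho$?*

The numerical example of [XB06] suggests that symmetric weights are nearly the best possible, since dropping symmetry improves $\eta$ only from $0.8750$ to $0.8729$. This changes once the cost may increase temporarily. On a large class of networks, one fixed nonsymmetric matrix removes the slowdown caused by bottlenecks. For example, if $G$ is the square of a connected graph and $\kappa\ge2$, we prove

$$
\frac1{144\,\kappa^4d}\ \le\ 1-\rho^\star\ \le\ \frac{24\log(2\nu)}{\kappa d}.\tag{4}
$$

(The square of a graph joins all pairs of nodes at distance at most two.) The inequality on the right holds for every network. In contrast, $1-\eta^\star$ can be $O(1/n)$ on a square of diameter two with equal $u_i$.

### 1.2 Previous work

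Later work on (1) mostly changes the algorithm. Ghadimi, Shames and Johansson [GSJ13] add momentum, which for quadratic costs replaces the condition number of the weighted problem by its square root. Doan and Olshevsky [DO17] use state-dependent exchanges to obtain a convergence time quadratic in $n$. We keep the iteration (3) and change only $W$.

For averaging, the distinction between one-step and asymptotic rates appears in [XB04]. Asymmetric weights can give consensus at a size-independent rate if the sum need not be preserved [HB12]. On a path, negative entries do not remove the quadratic slowdown of averaging [OT09]. Lifted Markov chains that mix from every initial state obey a conductance bound [CLP99]. Lifts can mix in diameter time if they have a special initialization and many auxiliary states [ATS17]. Our construction has no auxiliary states and works for unknown nonlinear costs.

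The mechanism we use combines price adjustment [AH60] with the surplus and push-pull idea [CI12, ZYC20], in which one variable spreads information and a second collects a conserved quantity. Push-pull on two trees appears in [YP24]. What is new here is that one fixed matrix in (3) can produce both behaviors, by assigning them to different nodes. The proof is a small-gain argument in an exponentially weighted norm, a technique used for distributed optimization in [NOS17].

Scaman et al. [SBB+17] show that the diameter governs distributed minimization by general first-order methods. Their lower bound uses local variables of unbounded dimension. Ours uses one scalar per node and four fixed Hessians, and applies to linear time-invariant methods.

### 1.3 Outline

In §2 we construct the weights and prove their rate. In §3 we give two families of networks to which the construction applies. In §4 we prove lower bounds, first for monotone and symmetric weights and then for all weights. The examples in §5 compare these bounds. In §6 we extend the diameter bound to linear methods with memory, and §7 concludes.

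## 2 Weights with a scale-independent rate

A *split* of $G$ is a partition $\mathcal V=\mathcal P\cup\mathcal Q$ for which three graphs are connected: the subgraph induced by $\mathcal P$, the subgraph induced by $\mathcal Q$, and the *cross graph*, which has node set $\mathcal V$ and the edges between $\mathcal P$ and $\mathcal Q$. (A similar partition occurs in the study of completely independent spanning trees [Ara14].)

Given a split, choose an edge $\{s,a\}$ with $s\in\mathcal P$ and $a\in\mathcal Q$. Choose spanning trees of the two induced subgraphs, rooted at $s$ and $a$. Let $\mathcal I=\mathcal V\setminus\{s,a\}$. Assign to each $i\in\mathcal I$ two neighbors $p(i)\in\mathcal P$ and $q(i)\in\mathcal Q$. The one in the same set as $i$ is its parent, and the other is arbitrary. Finally, choose a path in the cross graph

$$
q(i)=q_{i0},\ p_{i1},\ q_{i1},\ \dots,\ p_{ik_i},\ q_{ik_i},\ p(i).
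$$

If $q(i)$ and $p(i)$ are adjacent, we take $k_i=0$.

Let $D\ge1$ be the largest number of steps needed to reach $s$ by iterating $p$, or $a$ by iterating $q$, from a node of $\mathcal I$. Put

$$
k=\max_ik_i,\qquad \Lambda=D(1+4kD),\qquad \epsilon=\frac1{36\kappa^2\Lambda\,u_su_aN}.
$$

With $e_i$ the $i$th unit vector, define

$$
\begin{aligned}
W={}&\epsilon(e_s-e_a)(e_s-e_a)^T+\sum_{i\in\mathcal I}\frac1{u_i}(e_i-e_{q(i)})(e_i-e_{p(i)})^T\\
&+\sum_{i\in\mathcal I}\frac1{u_i}\sum_{j=1}^{k_i}(e_{q_{i,j-1}}-e_{q_{ij}})(e_{p_{ij}}-e_{p(i)})^T.
\end{aligned}\tag{5}
$$

In words, node $i$ compares its marginal cost with that of $p(i)$, but exchanges resource with $q(i)$. The marginal cost of $s$ therefore spreads through $\mathcal P$ as a price, and the surplus drains through $\mathcal Q$ to $a$. The weak link $\{s,a\}$ adjusts the price. The last sum consists of *corrective transfers* within $\mathcal Q$, which restore the sparsity pattern.

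**Theorem 1** *Suppose $G$ has a split. Then the matrix (5) is admissible, and for every $f\in\mathcal F$ and every feasible $x(0)$,*

$$
f(x(t))-f^\star\le(78\kappa^2\Lambda D\nu)^2(1-\gamma)^{2t}\bigl(f(x(0))-f^\star\bigr),\qquad \gamma=\frac1{72\kappa^4\Lambda}.\tag{6}
$$

*In particular $1-\rho^\star\ge\gamma$, whatever the scales $u_i$.*

The proof uses one elementary estimate. Fix a horizon $T$. For a scalar sequence $z$, write

$$
\|z\|=\sum_{t=0}^T(1-\gamma)^{-t}|z(t)|,\qquad \Delta z(t)=z(t+1)-z(t).
$$

**Lemma 1** *Suppose $z(t+1)=(1-\theta(t))z(t)+b(t)$, where $\gamma<\theta_0\le\theta(t)\le1$. Then*

$$
\|\theta z\|\le\frac{|z(0)|+\|b\|}{1-\gamma/\theta_0}.
$$

**Proof.** We have $\theta(t)|z(t)|\le|z(t)|-|z(t+1)|+|b(t)|$. Multiplying by $(1-\gamma)^{-t}$ and summing gives $\|\theta z\|\le\gamma\|z\|+|z(0)|+\|b\|$. Now use $\|z\|\le\|\theta z\|/\theta_0$. $\square$

**Proof of Theorem 1.** Each term of (5) is an outer product of two vectors with zero sum, so $\mathbf 1^TW=0$ and $W\mathbf 1=0$. The terms belonging to $i$ add up to $1/u_i$ times

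$$
e_ie_i^T-e_ie_{p(i)}^T-e_{q(i)}e_i^T+e_{q_{ik_i}}e_{p(i)}^T+\sum_{j=1}^{k_i}(e_{q_{i,j-1}}-e_{q_{ij}})e_{p_{ij}}^T.
$$

Every off-diagonal entry here lies on an edge. Hence $W$ is admissible.

Let $y_i(t)=f_i'(x_i(t))$, and let $g_i$ be the inverse function of $f_i'$. Its derivative lies in $[1/u_i,\kappa/u_i]$. Put

$$
\beta=\max_{i,j}|y_i(0)-y_j(0)|,\qquad X=\|\Delta y_s\|+D\beta,\qquad \sigma=\frac1{1-\kappa\gamma}.
$$

Since $D\kappa\gamma\le1/2$, we have $\sigma^D\le2$. We will bound the errors in the two trees in terms of $X$, and then bound $X$.

*Step 1: the price tree.* For $j\in\mathcal P\setminus\{s\}$, let $\delta_j=y_j-y_{p(j)}$. Row $j$ of (5) gives $\Delta x_j=-\delta_j/u_j$. By the mean value theorem, $\Delta y_j=-\theta\delta_j$ with $\theta(t)\in[1/\kappa,1]$. Hence

$$
\delta_j(t+1)=(1-\theta(t))\delta_j(t)-\Delta y_{p(j)}(t),
$$

and Lemma 1 gives $\|\Delta y_j\|\le\sigma(\beta+\|\Delta y_{p(j)}\|)$. By induction, a node $j\in\mathcal P$ at depth $m\le D$ satisfies

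$$
\|\Delta y_j\|\le2(\|\Delta y_s\|+m\beta).
$$

Each $p(i)$ has depth at most $D-1$, and $\|\delta_j\|\le\kappa\|\Delta y_j\|$. Therefore

$$
\beta+\|\Delta y_{p(i)}\|\le2X\quad(i\in\mathcal I),\qquad \|y_j-y_s\|\le2\kappa DX\quad(j\in\mathcal P).\tag{7}
$$

*Step 2: the surplus tree.* For $i\in\mathcal I$, define

$$
z_i=x_i-g_i(y_{p(i)}),\qquad \varphi_i=(y_i-y_{p(i)})/u_i.
$$

Thus $\varphi_i$ is the amount sent from $i$ to $q(i)$, and $\varphi_i=\theta_iz_i$ with $\theta_i(t)\in[1/\kappa,1]$. Let $\psi_i$ be the net amount that $i$ receives from corrective transfers. Then

$$
z_i(t+1)=(1-\theta_i(t))z_i(t)+\sum_{j:\,q(j)=i}\varphi_j(t)+b_i(t),\qquad b_i=\psi_i-\Delta\bigl(g_i(y_{p(i)})\bigr).
$$

Lemma 1 gives

$$
\|\varphi_i\|\le\sigma\Bigl(|z_i(0)|+\|b_i\|+\sum_{j:\,q(j)=i}\|\varphi_j\|\Bigr).\tag{8}
$$

By the first part of (7),

$$
|z_i(0)|+\|\Delta(g_i(y_{p(i)}))\|\le2\kappa X/u_i.
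$$

A corrective transfer belonging to $i$ has size $(y_{p_{ij}}-y_{p(i)})/u_i$, so its norm is at most $4\kappa DX/u_i$ by the second part of (7). There are at most $k$ of these for each $i$, and each affects two nodes. Consequently

$$
\sum_{i\in\mathcal I}\bigl(|z_i(0)|+\|b_i\|\bigr)\le2\kappa N(1+4kD)X.
$$

Now expand (8) recursively. The term belonging to $j$ enters the bounds for $j,q(j),q(q(j)),\dots$, stopping before $a$. These are at most $D$ nodes, and each coefficient is at most $\sigma^D\le2$. Thus $\sum_i\|\varphi_i\|\le4\kappa N\Lambda X$, and so $\sum_i\|z_i\|\le4\kappa^2N\Lambda X$.

By (7) we also have $\|g_i(y_{p(i)})-g_i(y_s)\|\le2\kappa^2DX/u_i$. Adding these bounds gives

$$
\sum_{i\in\mathcal I}\|x_i-g_i(y_s)\|\le6\kappa^2N\Lambda X.\tag{9}
$$

*Step 3: the link between the roots.* Let $w=y_s-y^\star$ and $E=\sum_{i\in\mathcal I}(x_i-g_i(y_s))$. Feasibility says that $\sum_ix_i=\sum_ig_i(y^\star)$. Since $x_s=g_s(y_s)$, it follows that

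$$
x_a-g_a(y_s)=-\sum_{i=1}^n\bigl(g_i(y_s)-g_i(y^\star)\bigr)-E=-\Gamma w-E,
$$

where $\Gamma(t)\in[N,\kappa N]$. Row $s$ of (5) gives $\Delta x_s=\epsilon(y_a-y_s)$. Applying the mean value theorem to $f_s'$ and $f_a'$, we obtain

$$
\Delta w=-\epsilon h_sh_a(\Gamma w+E),
$$

with $h_s(t)\in[u_s/\kappa,u_s]$ and $h_a(t)\in[u_a/\kappa,u_a]$. By the choice of $\epsilon$ and by (9), this has the form

$$
w(t+1)=(1-\theta(t))w(t)+b(t),\qquad 2\gamma\le\theta(t)\le1,\qquad\|b\|\le X/6.\tag{10}
$$

Feasibility of $x(0)$ and monotonicity of the $g_i$ place $y^\star$ between the smallest and largest $y_i(0)$. Hence $|w(0)|\le\beta$. Lemma 1 now gives

$$
\|\Delta y_s\|\le\|\theta w\|+\|b\|\le2\beta+3\|b\|\le2\beta+X/2.
$$

The quantity $X$ is finite because $T$ is finite. We conclude that $X\le2(D+2)\beta\le6D\beta$.

*Step 4: the objective.* Iterating (10), with $1-\theta(t)\le1-\gamma$, yields

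$$
(1-\gamma)^{-T}|w(T)|\le\beta+2\|b\|\le3D\beta.
$$

Together with (9), this gives

$$
(1-\gamma)^{-T}\sum_{i\ne a}|x_i(T)-x_i^\star|\le36\kappa^2N\Lambda D\beta+3\kappa ND\beta\le39\kappa^2N\Lambda D\beta.
$$

By feasibility, the error at $a$ is at most the sum of the other errors. Therefore

$$
f(x(T))-f^\star\le\frac{u_{\max}}2\|x(T)-x^\star\|_2^2\le u_{\max}(39\kappa^2N\Lambda D\beta)^2(1-\gamma)^{2T}.
$$

Finally, feasibility and the standard inequality for convex functions with Lipschitz derivative give

$$
f(x(0))-f^\star\ge\sum_{i=1}^n\frac{(y_i(0)-y^\star)^2}{2u_i}\ge\frac{\beta^2}{4u_{\max}}.
$$

Since $T$ was arbitrary, the last two inequalities prove (6). $\square$

**Remark** When $k=0$, node $i$ contributes the positive amount $1/u_i$ to the off-diagonal entry $W_{q(i)p(i)}$. Xiao and Boyd observed a few weights of this unexpected sign in their computations. Here such weights allow a large flow to pass through a node whose self-weight is small.

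## 3 Networks with a split

### 3.1 Squares of graphs

Using weights on the square of a graph amounts to allowing two rounds of communication per iteration on the original graph.

**Corollary 1** *If $G$ contains the square of a rooted spanning tree of height $h$, then (6) holds with $\Lambda=D\le h$. If $G$ is the square of a connected graph, then $1-\rho^\star\ge1/(144\kappa^4d)$.*

**Proof.** Let $s$ be the root and $a$ one of its children. Let $\mathcal P$ and $\mathcal Q$ consist of the nodes of even and odd depth. For a node $i$ of depth at least two, take $p(i)$ and $q(i)$ to be its parent and grandparent, in the order dictated by parity. For a child $i\ne a$ of the root, take $p(i)=s$ and $q(i)=a$.

Iterating $p$ reaches $s$, and iterating $q$ reaches $a$, within $h$ steps. The cross graph contains the tree, so this is a split. The nodes $p(i)$ and $q(i)$ are always adjacent, so $k=0$.

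If $G$ is the square of $G_0$, then $G_0$ has diameter at most $2d$, and we use a breadth-first tree of $G_0$. $\square$

### 3.2 Highly connected graphs

**Corollary 2** *There is an absolute constant $C$ such that, for all sufficiently large $n$, every nonbipartite graph with vertex connectivity at least $C\log^3n$ has a split. On such a graph, $1-\rho^\star\ge1/(144\kappa^4n^3)$ for all scales $u_i$.*

**Proof.** We use two published results on $n$-node graphs.

- For $1\le m\le n/2$, a graph with connectivity at least $22m^2\log_2n$ has a spanning bipartite $m$-connected subgraph [Yus24, Theorem 1.1(a)].
- There is a constant $C_0$ such that, in a graph with connectivity at least $C_0\log n$, a uniformly random set of nodes induces a connected subgraph with probability $1-o(1)$ as $n\to\infty$ [CGG+17].

For large $C$, the first result gives a spanning bipartite subgraph $G'$ to which the second applies. Let its sides be $\mathcal X$ and $\mathcal Y$. Since $G$ is not bipartite, it has an edge $\{i,j\}$ inside one side.

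Choose $\mathcal P$ uniformly at random, let $\mathcal Q$ be its complement, and put

$$
\mathcal Z=(\mathcal X\cap\mathcal P)\cup(\mathcal Y\cap\mathcal Q).
$$

Each of $\mathcal P,\mathcal Q,\mathcal Z,\mathcal V\setminus\mathcal Z$ is uniformly distributed. With probability $1/2-o(1)$, all four induce connected subgraphs of $G'$ and exactly one of $i,j$ lies in $\mathcal P$.

Fix such an outcome. Every edge of $G'$ inside $\mathcal Z$, or inside its complement, is a cross edge. The cross edge $\{i,j\}$ joins these two sets. Hence $(\mathcal P,\mathcal Q)$ is a split. Since $D\le n$ and $2k+2\le n$, we have $\Lambda\le2n^3$. $\square$

## 4 Lower bounds

For a quadratic cost with diagonal Hessian $H$, iteration (3) becomes

$$
x(t+1)-x^\star=(I-WH)(x(t)-x^\star).
$$

The range of $WH$ lies in $\mathbf 1^\perp$. Its spectrum therefore consists of zero and its $n-1$ eigenvalues on $\mathbf 1^\perp$, which we call *nontrivial*. By the definition of $\rho$, each nontrivial eigenvalue $\mu$ of $WH$ satisfies

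$$
|1-\mu|^2\le\rho(W)\qquad\text{if }U/\kappa\preceq H\preceq U.\tag{11}
$$

### 4.1 Monotone and symmetric weights

Call an admissible $W$ *monotone* if no step of (3) increases the cost, for any $f\in\mathcal F$. Every $W$ covered by Theorem 1 of [XB06] is monotone, including every solution of the SDP. For a set of nodes $\mathcal A$, write $N(\mathcal A)=\sum_{i\in\mathcal A}1/u_i$.

**Theorem 2** *Partition $\mathcal V$ into $\mathcal A,\mathcal S,\mathcal B$, with no edges between $\mathcal A$ and $\mathcal B$ and with $N(\mathcal A)=N(\mathcal B)>0$. Put $\phi=N(\mathcal S)/(2N(\mathcal A))$.*

*(a) We have $1-\eta^\star\le4\phi/\kappa$.*

*(b) For each monotone $W$, there are a quadratic $f\in\mathcal F$ and a feasible $x(0)\ne x^\star$ such that $f(x(t))-f^\star\ge\frac14(f(x(0))-f^\star)$ for all $t\le1/(4\sqrt\phi)$.*

*(c) Suppose $\phi\le1/4$. For each symmetric admissible $W$, there are a quadratic $f\in\mathcal F$ and a feasible $x(0)\ne x^\star$ such that $f(x(t))-f^\star\ge(1-4\phi/\kappa)^t(f(x(0))-f^\star)$ for all $t$.*

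**Proof.** Let $\hat W=U^{1/2}WU^{1/2}$, and suppose $W$ is monotone. Taking quadratic costs with Hessian $U$ and arbitrary linear terms shows that

$$
\hat W+\hat W^T-\hat W^T\hat W\succeq0,\qquad\text{that is,}\qquad\|I-\hat W\|_2\le1.\tag{12}
$$

The vector $v=U^{-1/2}(\mathbf 1_{\mathcal A}-\mathbf 1_{\mathcal B})$ is orthogonal to $U^{-1/2}\mathbf 1$. Sparsity, the zero row and column sums, and $\|\hat W\|_2\le2$ give

$$
v^T\hat Wv=\mathbf 1_{\mathcal A\cup\mathcal B}^TW\mathbf 1_{\mathcal A\cup\mathcal B}=\mathbf 1_{\mathcal S}^TW\mathbf 1_{\mathcal S}\le2N(\mathcal S)=2\phi\|v\|_2^2.\tag{13}
$$

Any $W$ with $\eta(W)<1$ is monotone, so using $v$ as a test vector in the definition of $\eta$ proves (a).

By (12) and (13), $\|\hat Wv\|_2\le2\sqrt\phi\,\|v\|_2$. Since $I-\hat W$ is a contraction,

$$
\|(I-\hat W)^tv-v\|_2\le2t\sqrt\phi\,\|v\|_2.
$$

For Hessian $U$ and $x(0)=x^\star+U^{-1/2}v$, the error $f(x(t))-f^\star$ equals $\frac12\|(I-\hat W)^tv\|_2^2$. This proves (b).

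Now let $W$ be symmetric. If $\hat W$ has an eigenvalue outside $[0,2]$, its eigenvector gives a feasible start whose error grows for the Hessian $U$. Otherwise (12) and (13) hold, so $WU$ has a nontrivial eigenvalue $\mu\in[0,2\phi]$. For the Hessian $U/\kappa$, the error along the corresponding eigenvector is multiplied at each step by $(1-\mu/\kappa)^2\ge1-4\phi/\kappa$. This proves (c). $\square$

If $G$ is not complete, we may put $u_i=1$ at two nonadjacent nodes and let all other $u_i$ tend to infinity. Part (a) then gives $\eta^\star\to1$. If $G$ has a split, $\rho^\star$ stays bounded away from one.

### 4.2 Arbitrary weights

Information needs $d$ steps to cross the network. This alone does not limit an asymptotic rate, since a long transient could be followed by fast convergence. The next proof uses the uncertainty in the curvature to exclude that behavior. Expanding the logarithm of a zero-free polynomial into local terms is an idea familiar from the study of partition functions [Bar16].

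**Theorem 3** *If $\kappa\ge2$, then every admissible $W$ satisfies*

$$
1-\rho(W)\le\frac{24\log(2\nu)}{\kappa d}.
$$

**Proof.** Assume $\rho=\rho(W)<1$. Let $H$ be diagonal with $U/2\preceq H\preceq U$, and let $\mu$ be a nontrivial eigenvalue of $WH$. Applying (11) to $H$ and to $2H/\kappa$ gives

$$
|\mu|^2\le2\operatorname{Re}\mu,\qquad\operatorname{Re}\mu\ge\kappa(1-\rho)/4.
$$

Hence $|1-\mu/2|^2\le1-\kappa(1-\rho)/8$. Denote the right-hand side by $r^2$, where $0\le r<1$. The restriction $\bar A_H$ of $A_H=I-WH/2$ to $\mathbf 1^\perp$ then has spectral radius at most $r$.

We evaluate $\chi(H)=\det(I-\bar A_H)>0$ in two ways. First, it is the sum of the principal minors of order $n-1$ of $WH/2$. All cofactors of $W$ are equal, because its rows and columns sum to zero. Thus

$$
\chi(H)=\tau\det H\,\operatorname{tr}H^{-1},\tag{14}
$$

with $\tau$ independent of $H$. Second,

$$
-\log\chi(H)=\sum_{t\ge1}\frac{\operatorname{tr}\bar A_H^t}{t}.\tag{15}
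$$

Choose nodes $i,j$ at distance $d$. Let $U_i$, $U_j$ and $U_{ij}$ be obtained from $U$ by halving the indicated diagonal entries. For a function $F$ of $H$, put

$$
\partial F=F(U)-F(U_i)-F(U_j)+F(U_{ij}).
$$

Since $\partial\log\det H=0$, equation (14) gives

$$
-\partial\log\chi=-\log\left(1-\frac1{(1+u_iN)(1+u_jN)}\right)\ge\frac1{4\nu^2}.
$$

The trace of $A_H^t$ is a sum over closed walks of length $t$, with pauses allowed. The weight of a walk depends only on the entries of $H$ at the nodes it visits. If $t<2d$, no such walk visits both $i$ and $j$. Because $\operatorname{tr}\bar A_H^t=\operatorname{tr}A_H^t-1$, it follows that $\partial\operatorname{tr}\bar A_H^t=0$ for $t<2d$.

For the remaining terms of (15), use $|\operatorname{tr}\bar A_H^t|\le nr^t$. We obtain

$$
\frac1{4\nu^2}\le4n\sum_{t\ge2d}\frac{r^t}t\le\frac{2nr^{2d}}{d(1-r)}.
$$

With $\xi=d(1-r)$, this implies $\xi e^{2\xi}\le8n\nu^2$. Considering $\xi\ge1$ and $\xi<1$ separately, we get $2\xi\le\log(8n\nu^2)$. Therefore

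$$
1-r^2\le\frac{\log(8n\nu^2)}d.\tag{16}
$$

The theorem follows from $1-r^2=\kappa(1-\rho)/8$ and $n\le\nu$. $\square$

Corollary 1 and Theorem 3 together prove (4).

### 4.3 Bipartite networks

Small diameter alone does not guarantee fast weights, even when the connectivity is high. The proof of this uses a function-theoretic argument of the kind introduced for gain margins by Tannenbaum [Tan80].

**Theorem 4** *Suppose $\kappa\ge2$, the $u_i$ are equal, and $G$ is bipartite with a side of $m$ nodes. Then*

$$
1-\rho^\star\le\frac{32m}{\kappa(n-1)}.
$$

**Proof.** Scale so that $U=I$, and let $W$ be admissible with $\rho=\rho(W)<1$. Fix a node $i$. For $h\in[1/2,1]$, let $H_h$ be the identity with its $i$th diagonal entry replaced by $h$. Put

$$
\pi_h(z)=\det\bigl(I-z(I-WH_h)\bigr).
$$

This polynomial is affine in $h$, and by (11) it has no zero in $|z|<1$. Thus $F=\pi_1/\pi_{1/2}$ is analytic in that disk. It omits $(-\infty,0]$, since otherwise a convex combination of $\pi_1$ and $\pi_{1/2}$ would vanish. Hence the principal branch of $\sqrt F$ has positive real part.

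We have $F(0)=1$ and $F'(0)=W_{ii}/2$. Carathéodory's inequality $|(\sqrt F)'(0)|\le2$ therefore gives $|W_{ii}|\le8$.

Let $\mathcal X,\mathcal Y$ be the sides of $G$. Summing the rows in $\mathcal X$ and the columns in $\mathcal Y$ gives

$$
\sum_{i\in\mathcal X}W_{ii}=-\mathbf 1_{\mathcal X}^TW\mathbf 1_{\mathcal Y}=\sum_{i\in\mathcal Y}W_{ii}.
$$

So $\operatorname{tr}W\le16m$. On the other hand, (11) with $H=I/\kappa$ shows that each nontrivial eigenvalue of $W$ has real part at least $\kappa(1-\rho)/2$. Summing over these $n-1$ eigenvalues proves the bound. $\square$

## 5 Examples

**Two hubs.** Let $n\ge4$ be even and $U=I$. Join two adjacent hubs $s,a$ to all other nodes. Take $\mathcal Q=\{a\}$, with $p(i)=s$ and $q(i)=a$ for every other node. Then $D=1$ and $k=0$. Theorem 2 applies with $\mathcal S=\{s,a\}$ and $\phi=2/(n-2)$. Hence

$$
1-\rho^\star\ge\frac1{72\kappa^4},\qquad1-\eta^\star\le\frac8{\kappa(n-2)}.\tag{17}
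$$

If $\kappa\ge2$ and we delete the edge between the hubs, Theorem 4 gives $1-\rho^\star\le64/(\kappa(n-1))$. For fixed $\kappa\ge2$, this single edge therefore changes $1-\rho^\star$ by a factor $\Omega(n)$.

**Bounded degree.** Let $G$ be the square of a complete binary tree, and let $U=I$. The maximum degree is at most nine, and Corollary 1 gives $\Lambda=D\le\log_2n$. In Theorem 2, take $\mathcal S$ to be the root and its two children, so that $\phi=3/(n-3)$.

**Four nodes.** In the first example take $n=4$, but set $u_s=u_a=R$ with $R$ large. The rate in Theorem 1 does not change, while $\phi=1/R$.

Table 1 follows from (6) and Theorem 2. Its upper bounds include the effect of the constant in (6).

| network | any symmetric $W$ | any monotone $W$ | weights (5) |
|---|---|---|---|
| two hubs | $\Omega(n)$ | $\Omega(\sqrt n)$ | $O(\log n)$ |
| square of binary tree | $\Omega(n)$ | $\Omega(\sqrt n)$ | $O(\log^2n)$ |
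| four nodes | $\Omega(R)$ | $\Omega(\sqrt R)$ | $O(\log R)$ |

Table 1: Worst-case number of iterations to reduce $f-f^\star$ by a factor of four, for fixed $\kappa$.

For fixed $\kappa\ge2$ and equal scales, the first example is extremal up to a logarithm.

**Corollary 3** *Suppose $\kappa\ge2$ and the $u_i$ are equal. On every connected network,*

$$
\frac{1-\rho^\star}{1-\eta^\star}\le96\,n\log(2n).
$$

*For each even $n\ge4$, there is a network on which this ratio is at least $(n-2)/(576\kappa^3)$.*

**Proof.** The second claim follows from (17). For the first, scale so that $U=I$, and take a breadth-first tree with root $o$. Give each tree edge $e$ the weight $n_e/(4n)$, where $n_e$ is the number of nodes below it. Let $W$ be the resulting Laplacian.

All weighted degrees are at most $1/2$, so $0\preceq W\preceq I$ and $2W-W^2\succeq W$. For $y\perp\mathbf 1$, the Cauchy–Schwarz inequality along the paths to the root gives

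$$
\|y\|_2^2\le\sum_i(y_i-y_o)^2\le d\sum_{e=\{i,j\}}n_e(y_i-y_j)^2=4nd\,y^TWy.
$$

Thus $1-\eta^\star\ge1/(4\kappa nd)$. Combine this with Theorem 3. $\square$

## 6 Extension to methods with memory

Suppose the nodes share out the $M$ coordinates of a state $\zeta$, each coordinate having one owner. Take $c=0$ and consider

$$
\zeta(t+1)=A\zeta(t)+B\nabla f(x(t)),\qquad x(t)=C\zeta(t),\qquad\zeta(0)=0.\tag{18}
$$

The matrices are fixed and do not depend on $f\in\mathcal F$. We require that $A$ and $B$ couple only equal or adjacent nodes, and that $x_i$ depend only on coordinates owned by $i$. The heavy-ball method of [GSJ13] has this form. The iterates need not be feasible.

**Theorem 5** *Let $\kappa\ge2$. Suppose that, for every quadratic $f\in\mathcal F$, the state in (18) converges to a point $\zeta^\star$ with $C\zeta^\star=x^\star$, and that $\limsup_t\|\zeta(t)-\zeta^\star\|_2^{2/t}\le\rho$. Then*

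$$
1-\rho\le\frac{\log(8M\nu^2)}d.
$$

**Proof.** Assume $\rho<1$. Let $f(x)=\frac12x^THx+b^Tx$ with $H=\mathbf{diag}(h_1,\dots,h_n)$ and $U/2\preceq H\preceq U$. Put $A_H=A+BHC$.

Let $\mathcal R$ be the smallest $A$-invariant subspace containing the range of $B$. It is also the smallest such subspace for $A_H$. The map induced by $A_H$ on $\mathbf R^M/\mathcal R$ does not depend on $H$. So if $\bar A_H$ is the restriction to $\mathcal R$, then $\operatorname{tr}A_H^t-\operatorname{tr}\bar A_H^t$ does not depend on $H$.

Since $\zeta(t+1)-\zeta(t)=A_H^tBb$ and $b$ is arbitrary, $\bar A_H$ has spectral radius at most $r=\sqrt\rho$. Comparing the limit of (18) with the solution of (1) gives

$$
C(I-\bar A_H)^{-1}B=-H^{-1}+\frac{H^{-1}\mathbf 1\mathbf 1^TH^{-1}}{\operatorname{tr}H^{-1}}.
$$

Let $\chi(H)=\det(I-\bar A_H)$. By Jacobi's formula, the derivative of $\log\chi$ with respect to $h_i$ is

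$$
-e_i^TC(I-\bar A_H)^{-1}Be_i=\frac1{h_i}-\frac1{h_i^2\operatorname{tr}H^{-1}}.
$$

Integrating shows that (14) holds again.

An entry of $A_H$ vanishes unless its row and column have equal or adjacent owners. It depends on $H$ only through the owner of its column. The closed-walk argument in Theorem 3 therefore applies, with at most $M$ eigenvalues in place of $n$. It gives (16) with $n$ replaced by $M$. $\square$

Consider the square of a connected graph, with $\kappa\ge2$ fixed and with $M$ and $\nu$ polynomial in $n$. By Corollary 1 and Theorem 5, no method (18) improves on the value of $1-\rho$ achieved by the memoryless weights (5) by more than a factor $O(\log n)$.

## 7 Conclusions

The weights of [XB06] optimize a one-step guarantee, and every such guarantee is limited by the bottlenecks of the network. On squares of graphs, the iteration itself has no such limitation. For fixed $\kappa\ge2$, its best rate is determined by the diameter, up to the factor $\log(2\nu)$.

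The faster weights have costs. They require a global choice of two trees, and they give two nodes a special role. The objective may rise considerably before it falls, and the iterates need not stay nonnegative. Our guarantee also scales as $\kappa^{-4}$, while the SDP guarantee scales as $\kappa^{-1}$. The new weights are thus of most interest when the local uncertainty is moderate and the bottleneck is severe.

We have not determined the best power of $\kappa$ in (4), or characterized the networks that admit a scale-independent rate. Theorem 1 treats one resource, and its proof does not cover the vector-valued problem of [XB06, §6.2].

## References

[AH60] K. J. Arrow and L. Hurwicz. Decentralization and computation in resource allocation. In *Essays in Economics and Econometrics*, pages 34–104. University of North Carolina Press, 1960.

[Ara14] T. Araki. Dirac's condition for completely independent spanning trees. *Journal of Graph Theory*, 77, 2014.

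[ATS17] S. Apers, F. Ticozzi, and A. Sarlette. Lifting Markov chains to mix faster: limits and opportunities. arXiv:1705.08253, 2017.

[Bar16] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[CGG+17] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, and F. Kuhn. Tight bounds on vertex connectivity under sampling. *ACM Transactions on Algorithms*, 13(2), 2017.

[CI12] K. Cai and H. Ishii. Average consensus on general strongly connected digraphs. *Automatica*, 48(11), 2012.

[CLP99] F. Chen, L. Lovász, and I. Pak. Lifting Markov chains to speed up mixing. In *Proceedings of the 31st ACM Symposium on Theory of Computing*, 1999.

[DO17] T. T. Doan and A. Olshevsky. Distributed resource allocation on dynamic networks in quadratic time. *Systems & Control Letters*, 99, 2017.

[GSJ13] E. Ghadimi, I. Shames, and M. Johansson. Multi-step gradient methods for networked optimization. *IEEE Transactions on Signal Processing*, 61(21), 2013.

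[HB12] H. Hao and P. Barooah. Improving convergence rate of distributed consensus through asymmetric weights. arXiv:1203.2717, 2012.

[HSS80] Y. C. Ho, L. Servi, and R. Suri. A class of center-free resource allocation algorithms. *Large Scale Systems*, 1:51–62, 1980.

[NOS17] A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

[OT09] A. Olshevsky and J. N. Tsitsiklis. Convergence speed in distributed consensus and averaging. *SIAM Journal on Control and Optimization*, 48(1), 2009.

[SBB+17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *Proceedings of the 34th International Conference on Machine Learning*, 2017.

[Tan80] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 32(1), 1980.

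[XB04] L. Xiao and S. Boyd. Fast linear iterations for distributed averaging. *Systems & Control Letters*, 53:65–78, 2004.

[XB06] L. Xiao and S. Boyd. Optimal scaling of a gradient method for distributed resource allocation. *Journal of Optimization Theory and Applications*, 129(3):469–488, 2006.

[YP24] R. You and S. Pu. B-ary tree push-pull method is provably efficient for distributed learning on heterogeneous data. In *Advances in Neural Information Processing Systems*, 2024.

[Yus24] R. Yuster. Highly connected graphs have highly connected spanning bipartite subgraphs. arXiv:2403.15599, 2024.

[ZYC20] J. Zhang, K. You, and K. Cai. Distributed dual gradient tracking for resource allocation in unbalanced networks. *IEEE Transactions on Signal Processing*, 68, 2020.
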